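# Towards Understanding Whether Output Heads Can Replace Fine-Grained Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong et al. (2023) proved that, on hierarchical data, fine-grained labels teach a convolutional ReLU network rare features that coarse labels do not. Their two networks also differ in architecture: the fine-grained one has an output head for every subclass and predicts with a maximum over heads. We ask what this classifier learns from *coarse labels alone*, given $M$ heads per superclass and $k$ hidden subclasses. For online SGD in their data model, we prove that its expected error on hard samples is
$$1-\exp\!\Big(-c_*\,\frac{k^2}{(M\ln M)^{1/3}}\Big)+o(1),\qquad c_*=\frac{\Gamma(2/3)^2}{\sqrt3\,(4\pi)^{1/3}}\approx0.455 .$$
Well below $M=k^6/\ln k$, training collapses onto a few heads and almost every hard sample is misclassified. Well above it, every subclass acquires its own head, so the network learns the rare features and recovers the fine-grained labels without seeing any. We also show that one fine-labeled sample per subclass reduces the required number of heads to $k$.

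## 1 Introduction

Pretraining on labels finer than those of the target task often improves image classifiers. Hong et al. (2023; 2024) explain this with a model in which each input contains a *common* feature of its superclass and a *fine-grained* feature of its subclass. Coarse training leaves the response to a fine-grained feature about $k$ times weaker than the response to the common one. The network then fails on *hard* samples, which lack the common feature. Fine-grained training repairs this.

That comparison changes the classifier along with the labels. The baseline has one head per superclass. The fine-grained network has $k$, combined by a maximum. A maximum sends the gradient of each sample to a single head, so the heads could divide the subclasses among themselves without being told how. Is the benefit due to the labels or to the heads? Our answer is the following.

> Randomly initialized heads can do the work of fine-grained labels, but for $k$ subclasses this takes about $k^6/\ln k$ of them.

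Our contributions are these.

- (*Threshold*) We determine the probability that coarse training discovers the subclasses, for every polynomial $M\ge k$ and including the critical window. The outcome for each superclass is all or nothing.
- (*Role of the labels*) At $M=k$, the architecture of Hong et al., coarse training fails. It succeeds after one gradient step on a single fine-labeled sample from each subclass. The fine-grained labels are needed only to make the first assignment of subclasses to heads.

## 2 Related Work

### 2.1 Theoretical work

The closest works are Hong et al. (2023; 2024). We take from them the data model, the network, the bias rule and the analysis through detector neurons, which build on Allen-Zhu & Li (2021; 2023). Their negative theorem concerns one head per superclass. Their positive theorem uses a fine-grained label for every training sample. Neither involves heads competing under a maximum during training.

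Specialization to latent clusters has been proved for mixtures of experts. Chen et al. (2022) use a separate router and normalized gradient steps, which equalize the learning speeds of the experts. Kawata et al. (2025) treat a constant number of clusters with a shared task, training the router and experts in stages. Abedsoltan et al. (2026) prove specialization of neurons on Gaussian mixtures, and Xu et al. (2026) study collapse under softmax routing. Our setting has no router or load balancing, and one head already fits the training data. We obtain matching necessary and sufficient conditions on the number of heads as the number of clusters grows.

The probability that two correlated Gaussian sequences have the same maximizer arises in the analysis of MAX-$k$-CUT rounding. Its asymptotics are due to de Klerk et al. (2004), and they account for the exponent $1/3$ and the constant in our formula. We prove the conditional version that we need. Our main task is to show that this event at initialization decides the outcome of training.

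### 2.2 Experimental work

Maxima over several heads per class appear in convex polytope machines (Kantchelian et al., 2014) and sub-center ArcFace (Deng et al., 2020). The tendency of a few units to absorb all the data is familiar from competitive learning (Rumelhart & Zipser, 1985) and motivates load balancing (Shazeer et al., 2017). Müller et al. (2020) induce subclasses from coarse labels with an auxiliary loss. The present paper is theoretical.

## 3 Problem Formulation and Intuition

### 3.1 Notations and methodology

There are two superclasses $y\in\{+1,-1\}$, each with subclasses $(y,c)$, $c\in[k]$. The network has heads $F_{y,h}$, $h\in[M]$, and predicts the superclass with the larger value of
$$\widehat F_y(X)=\max_{h\in[M]}F_{y,h}(X).$$
A sample of superclass $y$ is *won* by the head attaining $\widehat F_y$, with ties broken arbitrarily. We train $\widehat F$ from random initialization using only $y$.

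### 3.2 Why should the exponent be six?

A head that wins a sample strengthens its response to both features in that sample. Suppose a head serves $n$ subclasses. Per pass over the subclasses, it gains $n+1$ units on its own subclasses and $n$ units on all others, through the common feature.

If every head serves at most one subclass, an owner gains two units while its rivals gain one, and the assignment is stable. A head that serves two subclasses keeps pace with those owners. Sampling fluctuations eventually hand it further subclasses, and it then outruns them.

Success is therefore a birthday problem. Two subclasses pick the same head with probability about $M^{-1/3}$ rather than $M^{-1}$, since both prefer heads with a large initial response to the common feature. Avoiding all $\binom k2$ collisions requires $M\approx k^6$.

## 4 Theory of Head Specialization

### 4.1 Data distribution

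Fix orthonormal *features* $v_y,v_{y,c}\in\mathbb R^d$. A sample consists of $P$ patches in $\mathbb R^d$, and its subclass is uniformly distributed. Asymptotics refer to $d\to\infty$, and $\Lambda=\ln d$.

**Definition 4.1** (Samples; Hong et al., 2023). Every patch contains independent noise $\zeta_p\sim\mathcal N(0,\sigma_\zeta^2I)$.

- An **easy sample** of $(y,c)$ has patches $\alpha_pv_y+\zeta_p$ and patches $\alpha_pv_{y,c}+\zeta_p$, with $\alpha_p^2\in[1-\iota,1+\iota]$. The number of each kind is binomial with mean $s$. The remaining patches are pure noise.
- In a **hard sample**, the $v_y$-patches are replaced by noise. A binomial number of noise patches, with mean $s^\dagger$, become weak distractors $\alpha_p^\dagger v_{-y}+\zeta_p$. One noise patch becomes $\zeta^*\sim\mathcal N(0,\sigma_*^2I)$.

### 4.2 Learner assumptions

Each head is
$$F_{y,h}(X)=\sum_{r=1}^m\sum_{p=1}^P\big(\langle w_{y,h,r},x_p\rangle+b_{y,h,r}\big)_+ ,$$
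initialized with independent $w^{(0)}\sim\mathcal N(0,\sigma_0^2I)$ and $b^{(0)}=-\sigma_0\theta$.

Each step draws one fresh easy sample and updates the weights by a gradient step of size $\eta$ on $\ln(1+e^{\widehat F_{-y}-\widehat F_y})$. The ReLU has derivative zero at zero. Biases follow the rule of Hong et al., $\Delta b=-\lambda\|\Delta w\|_2$ with $\lambda=\Lambda^{-5}$.

Appendix A lists the parameters. For $M=k$, the network and its initialization are those of their fine-grained model. We use single i.i.d. samples, with a different step size, in place of their subclass-balanced batches. Forming such batches would require the fine-grained labels.

### 4.3 Main result: a threshold in the number of heads

**Definition 4.2.** Superclass $y$ **specializes** if there are distinct heads $h(1),\dots,h(k)$ such that $h(c)$ wins every training sample of $(y,c)$. It **collapses** if some set of at most $k^{1/3}$ heads wins all its training samples after step $3k\Lambda^5$.

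**Theorem 4.1** (Coarse labels only). *Let $k\le M\le\mathrm{poly}(d)$ and*
$$\rho=\exp\!\big(-c_*k^2(M\ln M)^{-1/3}\big).$$
*There is $T^*\le \mathrm{poly}(d)$ such that, for any training length $T\in[T^*,\mathrm{poly}(d)]$, the following hold with probability $1-o(1)$ at all times $t\in[T^*,T]$.*

1. *The training loss and the error on easy test samples are $o(1)$.*
2. *Each superclass either specializes or collapses.*
3. *If $y$ specializes, the error on its hard samples is $o(1)$, and an easy test sample of $(y,c)$ is won by $h(c)$ with probability $1-o(1)$.*
4. *If $y$ collapses, the error on its hard samples is $1-o(1)$.*

*The two superclasses specialize asymptotically independently, each with probability $\rho+o(1)$. In particular, the expected error on hard samples is $1-\rho+o(1)$.*

Taking $M=k$ shows that the architecture alone does not explain the positive result of Hong et al. On the other hand, coarse labels do not in themselves prevent the learning of rare features. If $k\le d^{1/6}$, then $M=d$ heads succeed, using the same order of neurons as their failing baseline.

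**Theorem 4.2** (One fine-grained label per subclass). *Let $M=k$. Before coarse training, take one easy sample $X$ of each subclass $(y,c)$ and make one gradient ascent step of size $\eta\Lambda^4/2$ on $F_{y,c}(X)$, with the same bias rule. With probability $1-o(1)$, both superclasses specialize with $h(c)=c$, and conclusions 1 and 3 of Theorem 4.1 hold.*

Both theorems are proved in Appendix E, using Appendices B to D.

## 5 Conclusion

In this model, fine-grained labels keep different subclasses from sharing a head. Random initialization achieves the same thing with about $k^6/\ln k$ heads, and $2k$ labeled samples achieve it with $k$ heads per superclass.

Our proofs assume equally frequent subclasses, equally strong common and fine-grained features, and one scale of step size. We expect the exponent to change with the relative strength of the features. We also expect a collapse to leave a single head, but have proved only the bound $k^{1/3}$.

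# Appendix

## A Theory, Problem Setup

### A.1 Parameter choices

Let $\bar\Phi$ be the standard Gaussian tail, and fix $c_0\in(0,0.1)$.

1. *Data:* $d^{\Omega(1)}\le k\le d^{0.4}$, $\sqrt d\le P\le\mathrm{poly}(d)$, $\Lambda^{16}\le s\le\mathrm{poly}(\Lambda)$, $\iota\le\Lambda^{-10}$ and $\sigma_\zeta=\Lambda^{-10}d^{-1/2}$.
2. *Hard samples:* $s^\dagger\to\infty$, $\Lambda^{-4}\le\alpha_p^\dagger\le1/(s^\dagger\Lambda)$ and $\sigma_*\le\Lambda^{-7}$.
3. *Network:* $m=\Theta(d^{1+2c_0})$, $\theta=\sqrt{(2+2c_0)\Lambda}$ and $1/\mathrm{poly}(d)\le\sigma_0\le d^{-3}$. Put $\mu=m\bar\Phi(\theta)=\Theta(d^{c_0}/\sqrt\Lambda)$.
4. *Step size:* $\eta=\Theta\big(\sigma_0/(s\sqrt\mu\,\Lambda^{5/2})\big)$.

For $\xi\sim\mathcal N(0,1)$ we have $\mathrm{Var}(\xi-\theta)_+\sim2\bar\Phi(\theta)/\theta^2$. Define
$$\Sigma=s\sigma_0\sqrt{m\,\mathrm{Var}(\xi-\theta)_+}=\Theta\big(s\sigma_0\sqrt{\mu/\Lambda}\big),\qquad \kappa=\tfrac12(1-\lambda)\eta s^2\mu,\qquad \delta=\kappa/\Sigma=\Theta(\Lambda^{-2}).$$
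Here $\Sigma\le d^{-2}$ is the initial spread between heads, and $\kappa$ is the gain per feature from one early win. Set $T^*=\lceil kMd/\kappa\rceil$.

### A.2 Notation and plan of presentation

"W.h.p." means with probability $1-o(1)$. "W.o.p." means with probability $1-d^{-\omega(1)}$, which survives polynomial union bounds.

We fix a superclass $y$ and usually drop it from subscripts. For a training sample let $\ell=(1+e^{\widehat F_y-\widehat F_{-y}})^{-1}$. Let $n_{h,c}(t)$ be the sum of $2\ell$ over the samples of $(y,c)$ won by $h$ in the first $t$ steps. Put
$$N_h=\sum_cn_{h,c},\qquad N^*=\max_hN_h,\qquad \tau=t/(2k).$$
Let $D_c(t)$ count the samples of $(y,c)$ in those steps. By Bernstein's inequality, w.h.p.
$$|D_c(t)-\tau|\le0.01\tau+O(\Lambda)\quad\text{for all }c\text{ and all }t\le T.\tag{1}$$

Appendix B expresses the network through $n_{h,c}$ and a Gaussian array. Appendix C solves the birthday problem for that array. Appendix D analyzes the competition between heads, and Appendix E finishes the proofs. Once an event has been shown to hold w.h.p., we work on it.

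## B Coarse-grained SGD, Poly-time Properties

**Theorem B.1** (Network response). *There are i.i.d. standard Gaussians $g_{y,h},g_{y,h,c}$, independent of the data, such that w.o.p. the following hold for all $h$, all $t\le T$, and every training sample or given test sample $X$.*

1. *If $X$ is an easy sample of $(y,c)$, then $0\le F_{-y,h}^{(t)}(X)\le1/d$ and*
$$F^{(t)}_{y,h}(X)=C(X)+\Sigma\big(g_h+g_{h,c}\pm\Lambda^{-4}\big)+\big(1\pm O(\Lambda^{-7})\big)\kappa\,(N_h+n_{h,c}).\tag{2}$$
*Here $C(X)$ does not depend on $h$, and the first two terms are $O(1/d)$.*
2. *If $X$ is a hard sample of $(y,c)$, then up to additive errors $O(1/d)$,*
$$F^{(t)}_{y,h}(X)=(1\pm o(1))\kappa n_{h,c},\qquad \Omega\Big(\frac{\kappa N_{-y,h}}{s\Lambda^4}\Big)\le F^{(t)}_{-y,h}(X)\le O\Big(\frac{\kappa N_{-y,h}}{s}\Big).\tag{3}$$

*Proof.* **Concentration.** Write each patch other than $\zeta^*$ as $av+e$, where $v$ is a feature and $a$ is $1$, $\alpha^\dagger_p$ or $0$. For a neuron, put $\xi_v=\langle w^{(0)},v\rangle/\sigma_0$. Let $\beta=2\Lambda^{-9}$. W.o.p., for all neurons and patches,
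$$\|e\|\le3\Lambda^{-10},\qquad|\xi_v|\le\Lambda,\qquad|\langle w^{(0)},e\rangle|\le\sigma_0\beta,\tag{4}$$
and every patch count with mean $s$ equals $s(1\pm\Lambda^{-7})$.

Call a neuron a *detector* of $v$ if $\xi_v>\theta-\beta$. Call it *pure* if moreover $\xi_v>\theta+\beta$ and it detects no other feature. We have $\bar\Phi(\theta\pm\beta)=(1\pm O(\theta\beta))\bar\Phi(\theta)$ and $k\bar\Phi(\theta)\le d^{-0.6}$. By Chernoff bounds, w.o.p. each head has $\mu(1\pm\Lambda^{-8})$ detectors of each feature, and the same estimate holds for pure detectors. The expected number of its $v$-detectors that detect a second feature is $O(k/d)$, so w.o.p. there are at most $\Lambda$.

**One update.** An update adds to $w$ a multiple $\gamma$ of the sum of the patches on which the neuron is active. Here $\gamma=\eta\ell$ in the winning head, $\gamma=-\eta\ell$ in the maximizing head of the other superclass, and $\gamma=0$ elsewhere.

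Suppose the neuron is active on no noise patch and on $j_v$ patches of each feature $v$. At most two $j_v$ are nonzero. With $j=(\sum_vj_v^2)^{1/2}$, the bounds (4) show that its preactivation on any patch $av+e$ changes by
$$\gamma aj_v-|\gamma|\,j\,\big(\lambda\pm O(\Lambda^{-10})\big).\tag{5}$$
This is nonpositive unless $\gamma aj_v>0$. By induction on $t$, noise patches never activate a neuron, only detectors of $v$ are active on $v$-patches, and responses to features of the other superclass never increase. The last fact gives the bound on $F_{-y,h}$ in part 1, since the initial response to an easy sample is $O(s\mu\sigma_0\Lambda)\le d^{-2}$.

Let $v$ be a feature of the head's own superclass. A pure detector of $v$ stays active on exactly the $v$-patches. Whenever its head wins a sample containing $v$, its preactivation on each $v$-patch rises by $(1-\lambda)\eta\ell s(1\pm O(\Lambda^{-7}))$. By (5), this also bounds the rise for every other detector. Only detectors of two or more features can lose response, and together they lose at most $O(s\sigma_0\Lambda^2)=\Sigma d^{-\Omega(1)}$. Summing over neurons and patches gives
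$$F^{(t)}_{y,h}(X)=F^{(0)}_{y,h}(X)+(1\pm O(\Lambda^{-7}))\kappa(N_h+n_{h,c})\pm\Sigma d^{-\Omega(1)}.$$

**Initial response.** Condition on $X$. Let $E_r$ be the initial contribution of neuron $r$ minus
$$s\sigma_0\big[(\xi_{r,v_y}-\theta)_++(\xi_{r,v_{y,c}}-\theta)_+\big],$$
and set $E_r=0$ if the neuron violates (4). The $E_r$ are i.i.d. across all neurons of all heads. They are $O(s\sigma_0\Lambda^{-6})$ in size and are nonzero with probability $O(\mu/m)$. By Bernstein's inequality, their sum over a head is w.o.p. within $O(s\sigma_0\sqrt\mu\,\Lambda^{-5})=O(\Sigma\Lambda^{-4.5})$ of its mean.

The sums $\sum_r(\xi_{r,v}-\theta)_+$ are independent across heads and features. By Lemma F.1, their standardizations can be coupled to independent Gaussians $g_h,g_{h,c}$ with error $d^{-\Omega(1)}$. Collecting all means in $C(X)$ proves (2).

**Hard samples.** The $v_{y,c}$-patches are treated as above. We take the hard sample to have between $1$ and $2s^\dagger$ distractors; this excludes an $o(1)$ fraction of hard samples, which we add to all test errors. For the distractors, apply (5) with $a=\alpha_p^\dagger\ge\Lambda^{-4}\gg\lambda$. Pure detectors give the lower bound in (3), and $\sum_p\alpha_p^\dagger\le1$ gives the upper bound.

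Finally, $\zeta^*$ is independent of the weights, so w.o.p.
$$\langle w^{(t)}-w^{(0)},\zeta^*\rangle\le\sigma_*\Lambda\|w^{(t)}-w^{(0)}\|\le b^{(0)}-b^{(t)}.$$
Hence $\zeta^*$ contributes at most $\sum_r|\langle w_r^{(0)},\zeta^*\rangle|\le m\sigma_0\sqrt d\le1/d$ to a head. ∎

**Corollary B.2** (Margins). *We have $\kappa N^*=O(\Lambda)$ for $t\le T$. For $t\in[T^*,T]$ and every $c$,*
$$\max_h\kappa(N_h+n_{h,c})\ge\Lambda/2 .$$

*Proof.* Once $\kappa N^*\ge2\ln T$, Theorem B.1 gives $\ell\le1/T$ on all samples of $y$. After that, $N^*$ grows by at most $2$.

If the second claim fails at time $t$, then by monotonicity all earlier samples of $(y,c)$ had $\ell\ge d^{-0.6}$. By (1), some head then has $\kappa n_{h,c}\ge2\kappa d^{-0.6}D_c/M\ge0.9\,d^{0.4}$, a contradiction. ∎

## C Initialization Geometry

Put
$$z_{h,c}=g_h+g_{h,c},\qquad z_c^*=\max_hz_{h,c},\qquad u=\sqrt{2\ln M},\qquad\Delta=\Lambda^{-3/4}.$$
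Head $h$ is a *candidate* for $c$ if $z_{h,c}\ge z^*_c-\Delta$. Given $\mathbf g=(g_h)_h$, the columns $(z_{h,c})_h$ are i.i.d. in $c$. Since $z_{h,1}+z_{h,2}$ has variance $6$,
$$\varrho:=\mathbb P\big[z_{h,1},z_{h,2}\ge\sqrt2u-2\big]\le M^{-4/3+o(1)}.\tag{6}$$

**Lemma C.1.** *W.h.p. the following hold.*

1. *All $g_{h,c}$ are $O(\sqrt\Lambda)$ in absolute value, $\max_h|g_h|\le u$, and $\max_hg_h\ge0.999u$.*
2. *$z_c^*\ge\sqrt2u-1$ for all $c$.*
3. *$\mathbb P[z_c^*\le\sqrt2u\mid\mathbf g]\ge1/2$.*

*Proof.* Part 1 is the standard estimate for Gaussian maxima. For fixed $c$, the $z_{h,c}$ are i.i.d. $\mathcal N(0,2)$. Part 2 therefore fails with probability at most $k\exp(-M\bar\Phi(u-2^{-1/2}))\le k\exp(-e^{u/2})$. Part 3 follows from Markov's inequality and $M\bar\Phi(u)\to0$. ∎

**Lemma C.2** (Collision probability). *Let $p_h^\pm=\mathbb P[z_{h,c}>\max_{h'\ne h}z_{h',c}\pm\Delta\mid\mathbf g]$. W.h.p., for both signs,*
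$$\sum_h(p_h^\pm)^2=(1+o(1))\,q,\quad\text{where }q=2c_*(M\ln M)^{-1/3},\qquad\text{and}\qquad\max_hp_h^\pm\le M^{-0.17}.$$

*Proof.* Define $u_0=u-o(1)$ by $M\bar\Phi(u_0)=1$, and set
$$\phi_h(x)=\bar\Phi\big(\sqrt2(u_0+x/u_0)-g_h\big).$$
For $|g_h|\le u$ and $|x|\le u_0$, the Gaussian tail expansion gives
$$M^{-6}\le\phi_h(x)\le M^{-0.171},\qquad-(\ln\phi_h)'(x)=2-\sqrt2\,g_h/u_0+o(1)\in[\tfrac12,4].\tag{7}$$
For fixed $x$, the sum $\sum_h\phi_h(x)$ has mean tending to $e^{-x}$, and variance at most $M\varrho\to0$. It thus converges to $e^{-x}$ in probability, and by monotonicity it does so locally uniformly.

Define $Y_h$ by $\max_{h'\ne h}z_{h',c}=\sqrt2(u_0+Y_h/u_0)$. Then
$$\mathbb P[Y_h\le x\mid\mathbf g]=\prod_{h'\ne h}(1-\phi_{h'}(x)).$$
This tends to $\exp(-e^{-x})$ uniformly in $h$. By (7), it is at most $\exp(-\frac12e^{|x|/2})$ for $-u_0\le x\le0$.

Since $u_0\Delta\to0$, we have $p_h^\pm=\mathbb E[\phi_h(Y_h\pm o(1))\mid\mathbf g]$. The event $Y_h<-u_0/2$ has probability $o(M^{-6})$ and is negligible. Outside it, (7) bounds $\phi_h(Y_h\pm o(1))/\phi_h(0)$ by $2\max(1,e^{-4Y_h})$, which is uniformly integrable by the tail bound. Hence $p_h^\pm=O(\phi_h(0))$ for all $h$, proving the bound on the maximum.

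Let $g_*=\frac{2\sqrt2}{3}u_0$ and $H=\{h:|g_h-g_*|\le\sqrt{u_0}\}$. On $H$, the derivative in (7) is $2/3+o(1)$. So, uniformly on $H$,
$$p_h^\pm/\phi_h(0)\to\int e^{-2x/3}\,d\big(e^{-e^{-x}}\big)=\Gamma(5/3).$$

It remains to sum $\phi_h(0)^2$. The identity $\frac12g^2+(\sqrt2u_0-g)^2=\frac32(g-g_*)^2+\frac23u_0^2$ and the relation $e^{-u_0^2/2}\sim\sqrt{2\pi}\,u_0/M$ give
$$\mathbb E\sum_{h\in H}\phi_h(0)^2\sim\frac{9M e^{-2u_0^2/3}}{4\sqrt3\,\pi u_0^2}\sim\frac{9}{2\sqrt3}(4\pi M\ln M)^{-1/3}.$$
The summands are independent and at most $M^{-4/9+o(1)}$, so Chebyshev's inequality gives concentration. The same identity, with $\bar\Phi(x)\le e^{-x^2/2}$, shows that heads outside $H$ with $|g_h|\le u$ contribute $o(q)$ in expectation. Multiplying by $\Gamma(5/3)^2=\frac49\Gamma(2/3)^2$ finishes the proof. ∎

**Proposition C.3.** *Let $W^-$ count the pairs $(h,\{c,c'\})$, $c\neq c'$, in which $h$ is a candidate for both subclasses. Let $W^+\le W^-$ count those in which $h$ is the only candidate for each. Then $\mathbb P[W^\pm=0]=\rho+o(1)$.*

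*Proof.* Passing to subsequences, assume $\binom k2q\to\nu\in[0,\infty]$, so that $\rho\to e^{-\nu}$. Condition on $\mathbf g$. We have $\mathbb EW^\pm=\binom k2\sum_h(p_h^\pm)^2$. Moreover, $W^+$ is a sum of indicators indexed by $\{c,c'\}$. Each is independent of the family indexed by disjoint pairs, and two overlapping ones have joint mean $\sum_h(p_h^+)^3$.

If $\nu=\infty$, then
$$\mathrm{Var}\,W^+\le\mathbb EW^++k^3\Big(\sum_h(p_h^+)^2\Big)^{3/2}=o\big((\mathbb EW^+)^2\big),$$
so $W^-\ge W^+\ge1$ w.h.p.

If $\nu<\infty$, then $M\ge k^{6-o(1)}$. The error in Lemma F.2 is $O(k^3q^2+k^3qM^{-0.17})=o(1)$, so $\mathbb P[W^+=0]\to e^{-\nu}$. Finally, $\mathbb E[W^--W^+]=o(1)$ by Lemma C.2. ∎

## D Coarse-grained SGD Phase I: Heads Compete

*Phase I* of superclass $y$ lasts as long as $N^*\le4\Lambda^5$. Define the nondecreasing *scores*
$$z_{h,c}(t)=z_{h,c}+\delta(N_h+n_{h,c}),\qquad z_c^*(t)=\max_hz_{h,c}(t).$$
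By Theorem B.1, $2\ell=1\pm O(1/d)$ in Phase I. Thus $N_h$ and $n_{h,c}$ count wins, up to an additive $o(1)$. Also, by (2), the winner $h$ of a sample of subclass $c$ satisfies
$$z_{h,c}(t)\ge z_c^*(t)-O(\Lambda^{-4}).\tag{8}$$
Its score then rises by $(2-o(1))\delta$. Hence, in Phase I,
$$z_c^*(t)\ge z_c^*+1.9\,\delta D_c(t).\tag{9}$$

### D.1 Main results

**Theorem D.1** (No collision). *Suppose $W^-=0$. There are distinct heads $h(c)$ such that $h(c)$ wins every sample of subclass $c$ up to step $\lceil2k\Lambda^4\rceil$. At that step, $n_{h(c),c}=(1\pm0.02)\Lambda^4$.*

*Proof.* By Lemma D.4, during Phase I each head wins only samples of the one subclass, if any, for which it is a candidate. So, by (1), Phase I covers the stated period.

Let $h(c)$ win the first sample of $c$. By (8), its score afterwards is at least $z_c^*+1.9\delta$. The other candidates for $c$ have won nothing, so their scores are at most $z_c^*$. By (8) and induction, they never win. The estimate of $n_{h(c),c}$ follows from (1). ∎

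**Theorem D.2** (One collision causes collapse). *Let $M\ge k^{5.3}$. W.h.p., if $W^+\ge1$ then the superclass collapses.*

*Proof.* **Geometry.** Let $B$ be the set of heads with $z_{h,c}\ge\sqrt2u-2$ for at least two subclasses. By (6), w.h.p. $|B|\le k^{0.24}$. By Lemma C.1, heads outside $B$ are candidates for at most one subclass. Lemma D.4 and (1) then give, in Phase I,
$$N_h\le1.01\tau+O(\Lambda)\qquad(h\notin B).\tag{10}$$

Put $\chi=\sqrt{\ln k}$. W.h.p. there are no distinct $h,h'\in B$ and subclass $c$ with
$$z_{h,c}\ge\sqrt2u-2\quad\text{and}\quad g_{h',c}\ge\chi.\tag{11}$$
Indeed, the conditions on $h$, including $h\in B$, have probability at most $k\varrho$. Those on $h'$ are independent of them. They have probability at most $k\varrho+k^2\varrho\,\bar\Phi(\chi)\le2k^{3/2}\varrho$, according to whether $c$ is one of the two subclasses placing $h'$ in $B$. The union bound is $2k^{3.5}M^2\varrho^2=o(1)$.

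For each head define
$$S_h=\{c:\ g_{h,c}\ge\chi+4,\ \ z_{h',c}\le\sqrt2u\text{ for all }h'\ne h\}.$$
Given $\mathbf g$, subclasses lie in $S_h$ independently, with probability at least $\frac12\bar\Phi(\chi+4)=k^{-1/2-o(1)}$. Thus w.h.p. $|S_h|\ge k^{0.49}$ for all $h$.

**Dynamics.** Choose, as a function of the Gaussian array, a head $h_0$ that is the only candidate for two subclasses $c_1,c_2$. Then $h_0\in B$. Let $t_1$ be the first time that $h_0$ has lost a sample of $c_1$ or $c_2$, or $\lceil2k\Lambda^5\rceil$ if that is earlier. Write $\tau_1=t_1/(2k)$.

Suppose Phase I has not ended by $t_1$. We find a set $S$ of at least $k^{0.49}$ subclasses, determined at time $t_1$, whose samples only $B$ can win during the next $2k$ steps of Phase I.

*Case 1: $h_0$ loses a sample, say of $c_1$, to $h_1$.* Since $h_1$ is not a candidate for $c_1$, Lemma D.4 gives $h_1\in B$. As (11) is excluded, $g_{h_1,c_1}<\chi$. Just before this step, $n_{h_1,c_1}=0$ and
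$$N_{h_0}+n_{h_0,c_1}\ge2D_{c_1}+D_{c_2}-o(1)\ge2.9\tau_1-O(\Lambda).$$
Since $\delta\Lambda=o(1)$, (8) yields
$$g_{h_1}+\delta N_{h_1}\ge\sqrt2u-2-\chi+2.9\,\delta\tau_1.$$
Take $S=S_{h_1}$. On $S$, the score of $h_1$ is at least $\sqrt2u+2+2.9\delta\tau_1$. By (10), heads outside $B$ have scores at most $\sqrt2u+2.02\delta\tau_1+o(1)$ there during the next $2k$ steps. They cannot win.

*Case 2: $h_0$ wins all samples of $c_1$ and $c_2$ until $\tau_1=\Lambda^5+o(1)$.* Let $K=\sqrt{\ln\Lambda}$. By Chebyshev's inequality for $D_{c_1}+D_{c_2}$, w.h.p. $N_{h_0}\ge2\tau_1-K\sqrt{\tau_1}$. Take
$$S=\{c:D_c(t_1)\le\tau_1-K\sqrt{\tau_1}\}.$$
At the fixed time $\lceil2k\Lambda^5\rceil$, the Berry–Esseen theorem shows that each subclass meets this condition with probability at least $1/\Lambda$. These events are negatively correlated, because the counts are multinomial. So w.h.p. $|S|\ge k/(2\Lambda)$.

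W.o.p. no subclass is drawn more than $\Lambda$ times in the next $2k$ steps. By Lemma D.4, a head $h\notin B$ that wins $c\in S$ has won no other subclass, so
$$N_h+n_{h,c}\le2\tau_1-2K\sqrt{\tau_1}+O(\Lambda).$$
Its score trails that of $h_0$ by at least $\delta K\sqrt{\tau_1}-O(\sqrt\Lambda)=\Omega(K\sqrt\Lambda)$. This contradicts (8).

**Conclusion.** In either case, w.h.p. at least $k^{0.48}$ of the next $2k$ samples come from $S$. If Phase I continued throughout, some head of $B$ would win $k^{0.24}\gg\Lambda^5$ of them, which is impossible. Hence Phase I ends by step $t_1+2k\le3k\Lambda^5$. When it ends, (10) gives $N_h\le1.1\Lambda^5$ outside $B$. By Lemma D.5, these heads never win again. ∎

**Theorem D.3** (Few heads). *If $k\le M\le k^{5.3}$, the superclass collapses w.h.p.*

*Proof.* Note that $k\ge M^{0.188}$. Let $R=\{h:g_h\ge0.97u\}$. W.h.p. $|R|\le M^{0.06}\le k^{1/3}$. For $h\notin R$ define $U_h=\{c:g_{h,c}\ge0.44u\}$. For $h\in R$ define
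$$V_h=\{c:\ g_{h,c}\ge0.42u,\ \ g_{h',c}\le0.41u\ \ \forall h'\in R\setminus\{h\},\ \ z_{h',c}\le\sqrt2u\ \ \forall h'\notin R\}.$$
Given $\mathbf g$, the three conditions are independent, with probabilities $M^{-0.1764-o(1)}$, $1-o(1)$ and at least $1/2$. Also $\bar\Phi(0.44u)\le M^{-0.1936}$. Chernoff bounds give, w.h.p. for all the relevant heads,
$$|V_h|\ge kM^{-0.177},\qquad|U_h|\le kM^{-0.185}.$$

Consider the first $\lceil M^{0.18}\rceil\le k$ steps. Each $U_h$, and each single subclass, is drawn $o(1)$ times in expectation, hence w.o.p. at most $\Lambda$ times.

In Phase I of this period, a head $h\notin R$ wins only samples from $U_h$. Indeed, up to a first violation its scores have grown by $O(\delta\Lambda)=o(1)$. Outside $U_h$ they are therefore at most $1.41u+o(1)<z_c^*-1$, and (8) excludes the violation.

At each step let $h$ maximize $g_h+\delta N_h$ over $R$, and call the maximum $A\ge0.999u$. On $V_h$, this head leads the heads outside $R$ by at least $(1.419-\sqrt2)u-o(1)$. It leads the other heads of $R$ by at least $0.01u-O(\delta\Lambda)$. So a sample from $V_h$ is won by $h$ and raises $A$ by at least $0.9\delta$.

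Given the past, such a sample arrives with probability at least $M^{-0.177}/2$. W.h.p. there are at least $M^{0.002}$ of them in the period. Phase I allows only $O(\Lambda^5)$, since it forces $A\le u+4\delta\Lambda^5$. Thus Phase I ends within the period, with $N_h\le\Lambda+1$ outside $R$. Lemma D.5 finishes the proof. ∎

### D.2 Lemmas

**Lemma D.4.** *In Phase I, a head that is a candidate for at most one subclass never wins a subclass for which it is not a candidate.*

*Proof.* Consider its first such win, on subclass $c$. Just before it, $n_{h,c}=0$. By (1), $N_h\le\max_{c'}D_{c'}+o(1)\le1.1D_c+O(\Lambda)$. Hence
$$z_{h,c}(t)\le z_c^*-\Delta+1.1\,\delta D_c+O(\delta\Lambda).$$
Since $\delta\Lambda=o(\Delta)$, this contradicts (8) and (9). ∎

**Lemma D.5.** *If $N^*\ge3N_h+\Lambda^3$ at some time, then $h$ wins no sample from then until $T$.*

*Proof.* By (2), a head attaining $N^*$ leads $h$ on every sample by at least
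$$(1-o(1))\kappa N^*-(2+o(1))\kappa N_h-O(\Sigma\sqrt\Lambda).$$
This is positive because $\kappa\Lambda^3=\Theta(\Sigma\Lambda)$. So $N_h$ stays constant and the hypothesis persists. ∎

## E Coarse-grained SGD Phase II: Stability and Model Error

**Proposition E.1** (Specialization persists). *Suppose that at a fixed time $t_0$ there are distinct heads $h(c)$ with $n_{h(c),c}=(1\pm0.02)\Lambda^4$, and all other $n_{h,c}$ vanish. Then w.h.p., until time $T$, head $h(c)$ wins every easy sample of subclass $c$ that satisfies (2).*

*Proof.* We use induction on $t$. Write $L_c=n_{h(c),c}=N_{h(c)}$ and $f_c=2\kappa L_c$. Corollary B.2 gives $f_c=O(\Lambda)$. By Theorem B.1, a sample of $c$ won by $h(c)$ therefore has $\ell=(1\pm o(1))/(1+e^{f_c})$. It raises $f_c$ by $4\kappa\ell$.

Let $\psi(f)=f+e^f-1$. Each such sample raises $\psi(f_c)$ by $(4\pm o(1))\kappa$, so
$$\psi(f_c(t))=(4\pm o(1))\,\kappa\,\big(L_c(t_0)+D_c(t)-D_c(t_0)\big).$$
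By (1), applied from time $t_0$, these quantities differ between subclasses by a factor of at most $1.1$. The function $\psi$ is increasing and convex with $\psi(0)=0$. Hence $L_{c'}\le1.1L_c$ for all $c,c'$.

By (2), on the next sample of $c$, head $h(c)$ leads every other head by at least $(0.9-o(1))\kappa L_c-O(\Sigma\sqrt\Lambda)$. This is positive because $L_c\ge\Lambda^4/2$. ∎

**Proof of Theorem 4.1.** If $M\le k^{5.3}$, then $\rho=o(1)$ and Theorem D.3 gives collapse. Otherwise, Proposition C.3 shows that w.h.p. either $W^-=0$ or $W^+\ge1$, the former with probability $\rho+o(1)$. The first case gives specialization, by Theorem D.1 and Proposition E.1. The second gives collapse, by Theorem D.2. The Gaussian arrays of the two superclasses are independent. This proves part 2 and the stated probabilities.

Now let $t\in[T^*,T]$. By Markov's inequality, w.h.p. over training, Theorem B.1 applies to all but an $o(1)$ fraction of test samples. Together with Corollary B.2, it gives margin $\Omega(\Lambda)$ on easy samples. This proves part 1.

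Corollary B.2 also gives $\kappa N^*=\Theta(\Lambda)$ for both superclasses. So, by (3), a hard sample of $(y,c)$ has
$$\Omega\big(1/(s\Lambda^3)\big)\le\widehat F_{-y}\le O(\Lambda/s).\tag{12}$$

If $y$ specializes, Corollary B.2 gives $\kappa n_{h(c),c}\ge\Lambda/4$ for all $c$, because $h(c)$ maximizes $N_h+n_{h,c}$ by the proof of Proposition E.1. Then $\widehat F_y=\Omega(\Lambda)$ on the hard sample, and the prediction is correct. With Proposition E.1, this proves part 3.

If $y$ collapses, the heads outside a set of size $k^{1/3}$ have $\sum_hN_h\le6k\Lambda^5$. Hence
$$\sum_c\max_h\kappa n_{h,c}\le\kappa\sum_hN_h=O(k^{1/3}\Lambda).$$
By (3) and Markov's inequality, $\widehat F_y\le k^{-1/2}$ on the hard samples of all but $o(k)$ subclasses. This is below the lower bound in (12), which proves part 4. ∎

**Proof of Theorem 4.2.** Each preliminary step has the form analyzed in (5), with $\gamma=\eta\Lambda^4/2$. Theorem B.1 and Corollary B.2 therefore hold with that step counted as a win of weight $\Lambda^4$. Proposition E.1 applies with $t_0=0$ and $h(c)=c$, and the error bounds follow as above. ∎

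## F Probability Lemmas

**Lemma F.1** (Gaussian coupling). *Let $G$ be the standardization of $\sum_{r\le m}(\xi_r-\theta)_+$, where the $\xi_r$ are i.i.d. standard Gaussians. There is a coupling with $g\sim\mathcal N(0,1)$ such that $|G-g|\le d^{-c_0/4}$ whenever $|g|\le\Lambda$.*

*Proof.* We use the independent case of Fan et al. (2013, Theorems 2.1 and 2.2). Suppose independent centered variables $Y_r$ have total variance one and satisfy $|\mathbb EY_r^j|\le\frac12j!\,\epsilon^{j-2}\,\mathbb EY_r^2$ for all $j\ge3$, with $\epsilon\le1/2$. Then, for absolute constants $C,a_0>0$ and $0\le x\le a_0/\epsilon$,
$$\Big|\ln\frac{\mathbb P[\pm\sum_rY_r>x]}{\bar\Phi(x)}\Big|\le C\big(x^3\epsilon+(1+x)\epsilon|\ln\epsilon|\big).$$

From $\bar\Phi(\theta+x)\le\bar\Phi(\theta)e^{-\theta x}$ we get $\mathbb E(\xi-\theta)_+^j\le j!\,\theta^{-j}\bar\Phi(\theta)$. The hypothesis thus holds for $G$ with $\epsilon=O(\mu^{-1/2})$. Both logarithmic ratios are then at most $d^{-c_0/3}$ in absolute value for $x\le\Lambda+1$.

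For $x\ge-1$, shifting $x$ by $d^{-c_0/4}$ changes $\ln\bar\Phi(x)$ by $\Omega(d^{-c_0/4})$. The quantile coupling therefore has the stated accuracy. ∎

**Lemma F.2** (Arratia et al., 1989). *Let $(I_i)$ be finitely many indicators, each independent of the family $(I_j)_{j\notin\mathcal N_i}$ for some set $\mathcal N_i\ni i$. Then*
$$\Big|\mathbb P\Big[\sum_iI_i=0\Big]-e^{-\sum_i\mathbb EI_i}\Big|\le\sum_i\sum_{j\in\mathcal N_i}\mathbb EI_i\,\mathbb EI_j+\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}\mathbb E[I_iI_j].$$
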